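# Optimal Undiscounted Plans Almost Always Loop in Dominated Unobservable Domains with Four or More States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study totally ordered plans that maximize undiscounted reward in a probabilistic domain. We call a domain *dominated* if differences between state distributions die out along a single slowest direction, as they do under strict stochastic monotonicity. We prove that almost every dominated domain with at least four states has constants $\ell$ and $C$ such that every optimal plan, of any length and from any initial distribution, repeats with period $\ell$ at all but $C$ steps. For each such domain, a finite loop attains the optimal long-run average exactly, and exact dynamic programming takes a number of arithmetic operations polynomial in the horizon. The same conclusions hold almost surely for an arbitrary mixing domain run alongside a random, slower, dominated four-state component, however small that component's rewards. The constants depend on the domain, and we give no bound on them.

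## 1 INTRODUCTION

Planners for probabilistic domains usually search among small plans of a fixed form. Goldsmith, Littman, and Mundhenk (1997) determined the complexity of that search for totally ordered, partially ordered, acyclic, and looping plans. Their work raises a further question: when does the restriction to small plans cost nothing? In this paper, we ask whether an arbitrarily long sequence of actions can do better than a finite loop.

In the worst case it can. For long-run average reward, eventually periodic sequences come arbitrarily close to the optimum (Chatterjee, Saona, & Ziliotto 2022), but they need not attain it. Comparing the optimum with a threshold is undecidable (Madani, Hanks, & Condon 2003), even when the domain forgets its past exponentially fast (Chatterjee et al. 2024).

Hunt and Ott (1996) conjectured that optimal orbits in long-run problems of this general kind are typically periodic. Forms of the conjecture have been proved for Lipschitz rewards (Contreras 2016), for smooth rewards over analytic circle maps (Gao, Shen, & Zhang 2025), and for perturbations with infinitely many independent random coefficients (Hao, Koval, & Li 2026). These results concern infinite-dimensional spaces of rewards. The domains with $n$ states form a finite-dimensional family, which could lie entirely in the exceptional set. Almost-sure periodicity is also known for some contracting systems with a prescribed switching rule (Chazelle 2018; Gaivão & Pires 2024). Here the switching rule is the unknown solution of an optimization problem.

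We prove exact periodicity for almost every domain in a class with nonempty interior, for every $n\ge4$ and any number of actions. The main difficulty is that two different plans can have the same value in every $n$-state domain, because matrices of fixed size satisfy polynomial identities. Random perturbation cannot break such a tie. We use the idempotent theorem of harmonic analysis to show that unbreakable ties cannot sustain an aperiodic optimum.

### 1.1 REPRESENTING DOMAINS

A domain $D$ has $n$ states and a finite action set $\mathcal A$. Each action $a$ has a stochastic matrix $M_a$ and a column of rewards $r_a\in\mathbb R^n$. For instance, $r_a(s)$ may be the probability that $a$ achieves a goal in state $s$. Unlike in Goldsmith, Littman, and Mundhenk (1997), the process continues afterward, and every success counts. The planner does not observe the state. "Almost every" refers to Lebesgue measure on the $M_a$ and $r_a$, with $n$ and $\mathcal A$ fixed.

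Let $d=n-1$, and let $L_a$ be the $d\times d$ matrix by which $M_a$ acts on row vectors with zero sum, in a fixed orthonormal basis. For a word $w=w_1\cdots w_k$, put $L_w=L_{w_1}\cdots L_{w_k}$.

The domain is *mixing* if any two rows of each $M_a$ are both positive in some column. Each $L_a$ then contracts total variation distance, so for some $C$ and $0<\lambda<1$,
$$\|L_w\|\le C\lambda^{|w|}.\tag{1}$$
A mixing domain is *dominated* if, for some $C$ and $\tau<1$ and all words $u,v,w$,
$$\sigma_2(L_w)\le C\tau^{|w|}\|L_w\|,\qquad \|L_u\|\,\|L_v\|\le C\|L_{uv}\|.\tag{2}$$
Here $\sigma_2$ is the second singular value. Bochi and Gourmelon (2009) give other descriptions of domination.

The *product* $D_0\times D$ runs two domains independently under the same actions and adds their rewards. A superscript $0$ marks the data of $D_0$. We call $D$ *slower* than $D_0$ if $\|L^0_w\|/\|L_w\|\to0$ uniformly as $|w|\to\infty$.

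### 1.2 EXAMPLE DOMAINS

Consider a pump with $n$ hidden levels of wear, which can be run hard, run gently, or serviced. Suppose all transition probabilities are positive. Suppose also that, for every action and every $k\ge2$, the probability of ending at level $k$ or above increases strictly with the starting level. This is strict stochastic monotonicity.

In the basis formed by differences of consecutive states, every $L_a$ is then a positive matrix. Matrices that map the nonzero vectors of a common closed, pointed, convex cone into its interior satisfy (2), by the contraction theorem of Birkhoff (1957). These domains therefore form an open set of dominated domains.

For another open set, take a positive stochastic matrix whose second eigenvalue is positive, simple, and larger in modulus than all later eigenvalues. Any domain whose matrices are close enough to it has such a cone. If that eigenvalue is near $1$, these domains are slower than any given mixing domain.

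Domination alone does not make planning easy. Any mixing domain becomes dominated, with unchanged values, when we multiply it by a sufficiently slow two-state chain that ignores the actions and has no rewards. The undecidability result of Chatterjee et al. (2024) thus applies to dominated domains. Aperiodic optima also occur. A dominated domain can pay a fixed bonus for one action and charge a geometrically decaying penalty for each pair of its uses. This is a classical lattice gas, whose optimal density is irrational for some bonuses (Hubbard 1978; Bak & Bruinsma 1982).

### 1.3 TYPES OF PLANS

A *totally ordered plan* is a word $w\in\mathcal A^T$. Its value from the initial distribution $b$ is
$$\sum_{i=1}^T bM_{w_1}\cdots M_{w_{i-1}}r_{w_i}.$$
The plan is *optimal* if it has the largest value among plans of length $T$ for at least one $b$. A *loop* repeats a fixed word forever.

We call a domain *cyclic* if there are constants $\ell\ge1$ and $C$ with two properties.

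- Every optimal plan, of any length $T$, satisfies $w_i=w_{i+\ell}$ for all but $C$ indices $i\le T-\ell$.
- There is a loop of period $\ell$ whose first $T$ steps come within $C$ of the optimal value, for every $T$ and every initial distribution.

In particular, that loop attains the optimal long-run average reward.

### 1.4 BACKGROUND

Let $S$ be the shift on $\mathcal A^{\mathbb Z}$, so $(S\omega)_i=\omega_{i+1}$. The *past* of $\omega$ is $\cdots\omega_{-1}\omega_0$, and its *future* is $\omega_1\omega_2\cdots$. A *subshift* is a nonempty closed set $X$ with $SX=X$. It is *minimal* if it contains no smaller subshift. If $N_k$ words of length $k$ occur in $X$, its *entropy* is $h=\lim k^{-1}\log_2N_k$.

We use the following case of the quantitative idempotent theorem.

**Theorem 1.1 (Green & Sanders 2008)** *Suppose the indicator of $E\subseteq\mathbb Z$ is the Fourier transform of a complex measure on the circle with total variation at most $B$. Then it is a signed sum of indicators of cosets of subgroups of $\mathbb Z$, and the number of terms is bounded by a function of $B$.*

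### 1.5 SUMMARY OF RESULTS

Table 1 compares our results with earlier ones.

Table 1: Totally ordered plans with undiscounted reward.

| domains | conclusion | reference |
| --- | --- | --- |
| all | eventually periodic plans approach the optimal average | Chatterjee, Saona, & Ziliotto (2022) |
| mixing, worst case | the exact threshold problem is undecidable | Chatterjee et al. (2024) |
| almost every dominated domain, $n\ge4$ | cyclic | Theorem 2.1 |
| any mixing domain times almost every slower dominated domain with $n\ge4$ | cyclic | Theorem 2.2 |

Section 3 shows that optimal infinite sequences almost surely form an exchange of intervals. It combines the no-crossing principle of Aubry and Le Daeron (1983), which Bochi and Rams (2016) used for dominated $2\times2$ matrices, with transversality estimates in the style of Falconer (1988) and Solomyak (1995). Section 4 shows that the exchange contains a periodic sequence and that optimal plans follow its period. The broad strategy of first proving low complexity and then excluding parameters also appears in Gao, Shen, and Zhang (2025).

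## 2 LOOPING PLANS

**Theorem 2.1** *For $n\ge4$, almost every dominated $n$-state domain is cyclic.*

This is the case of the next theorem in which $D_0$ has one state and no rewards.

**Theorem 2.2** *Let $D_0$ be any mixing domain, and let $n\ge4$. For almost every dominated $n$-state domain $D$ that is slower than $D_0$, the product $D_0\times D$ is cyclic.*

Nothing in $D_0$ is perturbed, and the rewards of $D$ may be arbitrarily small. In a succinct representation, the case $n=4$ adds just two Boolean state variables.

**Corollary 2.1** *Fix a cyclic domain. Each optimal plan of length $T$ consists of $O(1)$ periodic stretches and has a description of $O(\log T)$ bits. All optimal plans of length $T$ can be found with $T^{O(1)}$ arithmetic operations and comparisons, without knowing $\ell$ or $C$.*

**Proof** A plan is determined by $T$, its first $\ell$ actions, and the positions and actions at which it breaks period $\ell$. Hence the set $\Gamma_T$ of optimal plans has polynomial size. A suffix of an optimal plan is optimal, so $\Gamma_{T+1}\subseteq\mathcal A\Gamma_T$. As in Smallwood and Sondik (1973), each candidate can be tested against the others by a linear program in a fixed number of variables. ∎

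The rest of the paper proves Theorem 2.2.

### 2.1 COORDINATES

Write a state distribution as the uniform distribution plus a vector with coordinates $x\in\mathbb R^d$. Action $a$ then earns $\rho_a+x\xi_a$ and changes $x$ to $xL_a+t_a$. The passage from $(M,r)$ to $(L,t,\rho,\xi)$ is an invertible affine change of coordinates.

Values in $D_0\times D$ depend only on the two marginal distributions. The product is therefore an affine system of the same form, with state $\bar x=(x^0,x)$ and block-diagonal matrices. Bars denote the data of the product. We allow arbitrary $t$, $\rho$, and $\xi$, and we define "optimal" and "cyclic" using all initial states with $|\bar x|\le2$. These include all initial distributions.

**Proposition 2.1** *Fix a mixing $D_0$, numbers $\rho_a$, and $d\times d$ matrices $\Lambda_a$, where $d\ge3$. Suppose the $\Lambda_a$ satisfy (1) and (2) and their entries are algebraically independent over $\mathbb Q$. Choose $\theta=(\gamma,t,\xi)$ uniformly, with $\gamma\in[\frac12,1]$ and $(t,\xi)$ in a bounded box, and put $L_a=\gamma\Lambda_a$. Almost surely, if this system is slower than $D_0$, then the product is cyclic.*

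Theorem 2.2 follows from the proposition. Let $\mathcal H$ be the set of matrix tuples that satisfy (1) and (2) with some constants. The conditions involved are Borel, and almost every tuple has algebraically independent entries. By Fubini's theorem, for almost every $\gamma$, the counterexamples with $L\in\gamma\mathcal H$ form a null set. Along a sequence of such $\gamma$ tending to $1$, the sets $\gamma\mathcal H$ cover $\mathcal H$.

We now work in the setting of the proposition. We enlarge $\lambda$ and $\tau$ so that (1) also holds for $D_0$ and $\lambda\le\tau$. The letters $c$, $C$, and $\kappa$ denote positive constants that may change from line to line. In probability estimates, they do not depend on $\theta$.

### 2.2 OPTIMAL INFINITE SEQUENCES

There are a number $G$ and a Lipschitz function $H$ such that, for all $y$,
$$G+H(y)=\max_a\,[\bar\rho_a+y\bar\xi_a+H(y\bar L_a+\bar t_a)].\tag{3}$$
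This is the usual vanishing-discount argument. By (1), the optimal $\beta$-discounted values $V_\beta$ share a Lipschitz constant, and $(1-\beta)V_\beta(0)$ is bounded. Along a subsequence $\beta\to1$, take $G=\lim(1-\beta)V_\beta(0)$ and $H=\lim(V_\beta-V_\beta(0))$.

The *loss* of $a$ at $y$ is the amount by which its term in (3) falls short of the maximum. A plan that leads from $y_0$ to $y_T$ has value
$$TG+H(y_0)-H(y_T)-(\text{total loss}).\tag{4}$$
Trajectories are bounded, and a zero-loss action is always available. Thus optimal plans have total loss at most $C$.

For $\omega\in\mathcal A^{\mathbb Z}$, put
$$x(\omega)=\sum_{i\le0}t_{\omega_i}L_{\omega_{i+1}\cdots\omega_0},\qquad \alpha(\omega)=\sum_{i\ge1}L_{\omega_1\cdots\omega_{i-1}}\xi_{\omega_i}.$$
The row $x(\omega)$ is the state produced by the past. The column $\alpha(\omega)$ is the sensitivity of future reward to the current state. For a finite past $p$ and a finite future $u$, we write $x(p)$ and $\alpha(u)$ for the truncated sums. Truncation at length $k$ causes an error of $O(\lambda^k)$. We define $\bar x$ and $\bar\alpha$ in the same way.

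Let $X$ be the set of $\omega$ such that $\omega_{i+1}$ has zero loss at $\bar x(S^i\omega)$ for every $i$.

**Lemma 2.1** *The set $X$ is a subshift, and all $\omega,\omega'\in X$ satisfy*
$$(\bar x(\omega)-\bar x(\omega'))\,(\bar\alpha(\omega)-\bar\alpha(\omega'))\ge0.\tag{5}$$
*For each $k$, there is a constant $C_k$ such that, in every optimal plan, all but $C_k$ of the windows of length $k$ occur in $X$.*

**Proof** The set $X$ is closed and invariant. It contains every limit of far shifts of a zero-loss plan, so it is nonempty.

Run the future of $\omega\in X$ from both $y$ and $\bar x(\omega)$. The two trajectories approach each other, and the difference in value tends to $(y-\bar x(\omega))\bar\alpha(\omega)$. By (4), this is at most $H(y)-H(\bar x(\omega))$. Take $y=\bar x(\omega')$, exchange the roles of $\omega$ and $\omega'$, and add the two inequalities to obtain (5).

Suppose optimal plans had arbitrarily many bad windows. Since total loss is bounded, we could find bad windows at the centers of arbitrarily long stretches with arbitrarily small loss. A limit of these stretches would lie in $X$ and contain a bad window, which is impossible. ∎

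## 3 ORDERING THE OPTIMAL SEQUENCES

### 3.1 RARE COINCIDENCES

Call a power series $P(\gamma)=\sum c_j\gamma^j$ *$B$-regular* if $|c_j|\le B\lambda^{j/2}$ for all $j$ and $|c_j|\ge1/B$ for some $j\le B$.

**Lemma 3.1** *Let $F(\theta)$ be a polynomial that is affine in $t$ and affine in $\xi$, and let $P$ be $B$-regular. Suppose that, for each $\gamma$, some nonconstant monomial in $(t,\xi)$ has a coefficient of magnitude at least $\delta|P(\gamma)|$. Then*
$$\Pr(|F|\le\varepsilon)\le C(\varepsilon/\delta)^\kappa,$$
*where $C$ and $\kappa$ depend only on $B$ and the fixed data.*

**Proof** Choose $1<R_1<R_2<\lambda^{-1/2}$. The series $P$ is uniformly bounded on $|\gamma|\le R_2$. By Cauchy's estimate, $|P|\ge1/B$ somewhere on the unit circle. Jensen's formula therefore bounds the number of zeros in $|\gamma|\le R_1$.

Divide $P$ by the monic polynomial with those zeros. The quotient is bounded above, has no zeros in $|\gamma|\le R_1$, and is bounded below at a point of the unit circle. By Harnack's inequality, it is bounded below on the unit disk. Hence $\Pr(|P|\le\varepsilon)\le C\varepsilon^\kappa$.

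Now fix $\gamma$ with $\delta|P(\gamma)|\ge\eta$, and let $y$ be a variable in the monomial from the hypothesis. Write $F=yF_1+F_2$, where neither $F_1$ nor $F_2$ involves $y$. The function $F_1$ is affine and has a coefficient of magnitude at least $\eta$, so $\Pr(|F_1|\le\sqrt{\varepsilon\eta})\le C\sqrt{\varepsilon/\eta}$. Outside this event, $|F|\le\varepsilon$ confines $y$ to an interval of length $2\sqrt{\varepsilon/\eta}$. Take $\eta=\sqrt{\varepsilon\delta}$. ∎

Suppose $p$ ends in $a$ and $p'$ ends in a different action. Then
$$x(p)-x(p')=t_aU(\gamma)+(\text{terms without }t_a),\tag{6}$$
where $U(0)=I$ and the coefficient of $\gamma^j$ in $U$ has norm $O(\lambda^j)$. Similarly, if $u$ begins with $b$ and $u'$ begins with a different action, then $\xi_b$ enters $\alpha(u)-\alpha(u')$ as $V(\gamma)\xi_b$, with $V$ of the same form. The series $\det U$, $\det V$, and $\det U\det V$ are $B$-regular for a $B$ that does not depend on the words. Also $\|U^{-1}\|\le C/|\det U|$, and likewise for $V$.

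Because $X$ depends on $\theta$, we cannot take a union bound over its words directly. For a nonempty $W\subseteq\mathcal A^j$, call a word a *$W$-word* if all its windows of length $j$ lie in $W$. There are at most $C_W2^{h_Wk}$ such words of length $k$, where $h_W=j^{-1}\log_2|W|$.

There are only countably many $W$, so an almost-sure statement about each $W$ holds for all of them at once. We may therefore choose $W$ after $\theta$. If $W$ is the set of words of length $j$ in $X$, then $h_W$ tends to the entropy of $X$ as $j\to\infty$.

**Lemma 3.2** *Almost surely, $X$ has entropy zero.*

**Proof** The $\Lambda_a$ are invertible. Hence there is a $\delta\in(0,\frac12)$ such that $\|L_w\|\ge\lambda^{k/2}$ whenever $|w|\le2\delta k$. For words $p,p',u,u'$ of length $k$, let
$$F=(\bar x(p)-\bar x(p'))(\bar\alpha(u)-\bar\alpha(u')).$$
Call the quadruple a *rectangle* if $pu$, $pu'$, $p'u$, and $p'u'$ all occur in $X$. Applying (5) to both diagonals of a rectangle gives $|F|\le C\lambda^k$.

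Let $s$ be the longest common suffix of $p$ and $p'$, and let $s'$ be the longest common prefix of $u$ and $u'$. Call the quadruple *separated* if $|s|,|s'|<\delta k$. In that case, (6) shows that one coefficient matrix of $F$ is $UL_{ss'}V$, whose norm is at least $c\lambda^{k/2}|\det U\det V|$. Lemma 3.1 gives
$$\Pr(|F|\le C\lambda^k)\le C2^{-\kappa k}.$$

By Markov's inequality and the Borel–Cantelli lemma, the following holds almost surely. For every $W$ and all large $k$, at most $2^{(4h_W-\kappa/2)k}$ separated quadruples of $W$-words have $|F|\le C\lambda^k$. The quadruples of $W$-words that are not separated number $O(2^{(4-\delta)h_Wk})$.

On the other hand, two applications of the Cauchy–Schwarz inequality show that there are at least $N_{2k}^4/N_k^4=2^{(4h+o(1))k}$ rectangles. Letting $h_W\to h$, we obtain
$$4h\le\max\{4h-\kappa/2,\ (4-\delta)h\}.$$
Thus $h=0$. ∎

### 3.2 THE SLOWEST DIRECTION

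By (2) and the singular value decomposition,
$$L_s=\|L_s\|\,(e_sf_s+O(\tau^{|s|})),$$
where $e_s$ is a unit column, $f_s$ is a unit row, and neither depends on $\theta$. Also $\|L_{svs'}\|\ge c\|L_s\|\|L_v\|\|L_{s'}\|$. Hence, for all sufficiently long $s,s'$ and every word $v$, including the empty word,
$$|f_sL_ve_{s'}|\ge c\|L_v\|.\tag{7}$$

**Lemma 3.3** *Almost surely, there is a $c>0$ such that the following holds for all $\omega,\omega'\in X$ and all sufficiently long finite words $s$.*

- *If $s$ is the longest common suffix of the two pasts, then $|x(\omega)-x(\omega')|\ge c\|L_s\|$.*
- *If $s$ is the longest common prefix of the two futures, then $|\alpha(\omega)-\alpha(\omega')|\ge c\|L_s\|$.*

**Proof** Let $p,p',v$ have length $k$, with $p$ and $p'$ ending in different actions. By (6), the function $F=(x(p)-x(p'))e_v$ has a coefficient of magnitude at least $c|\det U|$. Lemma 3.1 gives $\Pr(|F|\le\tau^{k/2})\le C2^{-\kappa k}$.

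These bounds are summable over all triples of $W$-words and all $k$ when $3h_W<\kappa$. So, by Lemma 3.2, almost surely $|F|>\tau^{k/2}$ for all such triples of words in $X$, once $k$ is large.

Fix one large $k$, and write $s=vv'$ with $|v|=k$. Then $x(\omega)-x(\omega')=yL_vL_{v'}$, where $y$ is bounded and $|ye_v|\ge\tau^{k/2}-C\lambda^k$. By (7), $|f_vL_{v'}|\ge c\|L_{v'}\|$. Therefore
$$|x(\omega)-x(\omega')|\ge\|L_v\|\,\|L_{v'}\|\,(c\tau^{k/2}-C\tau^k).$$
The last factor is a positive constant, and $\|L_v\|\|L_{v'}\|\ge\|L_s\|$. The argument for $\alpha$ is the transpose of this one. ∎

A subshift is an *exchange* if it can be identified homeomorphically with a subset of $\mathbb R$ so that the following holds. It has a partition into clopen (closed and open) intervals $I_1,\dots,I_m$, the action $\omega_1$ is constant on each $I_i$, and $S$ maps each $I_i$ monotonically onto an interval. Here an *interval* is the intersection of the subshift with a real interval, and a monotone map may be increasing or decreasing.

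**Lemma 3.4** *If the conclusion of Lemma 3.3 holds and the system is slower than $D_0$, then $X$ is an exchange.*

**Proof** Take $k$ large. Partition $X$ into cylinders $Z$ according to $p=\omega_{1-k}\cdots\omega_0$ and $u=\omega_1\cdots\omega_k$. For each cylinder, put $f=f_p$ and $e=\pm e_u$, choosing the sign so that $fe\ge c$, as (7) allows. Define
$$\pi_Z(\omega)=x(\omega)e+f\alpha(\omega).$$

Let $\Delta$ denote the difference between values at two distinct points of $Z$. Suppose their pasts differ, with longest common suffix $s=vp$. Then $\Delta x=yL_p$ with $|y|\le C\|L_v\|$. Lemma 3.3 and (2) give $|\Delta x|\ge c\|L_v\|\|L_p\|$. Hence
$$\Delta x=|\Delta x|\,(\pm f+O(\tau^k)).$$
Similarly, if the futures differ, with longest common prefix $s'$, then $\Delta\alpha$ is nonzero and equals $|\Delta\alpha|(\pm e+O(\tau^k))$.

When both differ, slowness gives
$$|\Delta x^0\Delta\alpha^0|\le C\|L^0_s\|\,\|L^0_{s'}\|=o(1)\,|\Delta x|\,|\Delta\alpha|$$
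as $k\to\infty$. Inequality (5) then forces the two signs to agree. Thus the two terms of $\Delta\pi_Z$ never have opposite signs, and at least one is nonzero. So $\pi_Z$ is a continuous injection. Translating these maps to have ranges in disjoint real intervals embeds $X$ in $\mathbb R$.

Next, consider a nonempty set $Y=Z\cap S^{-1}Z'$, on which $\omega_1=a$. Use primes for the data of $Z'$ and for differences after shifting. Then $\Delta x'=\Delta xL_a$ and $\Delta\alpha=L_a\Delta\alpha'$. By (7), $|fL_ae'|\ge c$.

We claim that the sign of $\Delta\pi_{Z'}$ is the sign of $\Delta\pi_Z$ times the sign of $fL_ae'$. If $\Delta x\ne0$, this follows from
$$\Delta x'e'=|\Delta x|\,(\pm fL_ae'+O(\tau^k)),$$
where the sign is that of $\Delta\pi_Z$. Otherwise it follows from
$$f\Delta\alpha=|\Delta\alpha'|\,(\pm fL_ae'+O(\tau^k)),$$
where the sign is that of $\Delta\pi_{Z'}$. So $S$ is monotone on $Y$.

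Finally, $Y$ and $SY$ are clopen, so they split into finitely many clopen intervals $I$ and $I'$, respectively. The nonempty sets $I\cap S^{-1}I'$ form the required partition. ∎

## 4 FROM ORDER TO PERIODICITY

### 4.1 EXCHANGES

Let $\mathcal G$ be the group of locally constant functions $X\to\mathbb Z$, modulo those of the form $\psi\circ S-\psi$ with $\psi$ locally constant and integer-valued. The next lemma adapts standard facts about interval exchanges. Its third part follows an argument of Katok (1980).

**Lemma 4.1** *Let $X$ be an exchange of $m$ intervals.*

1. *For $k\ge1$, $N_k\le mk$.*
2. *The indicators of the $I_i$ generate $\mathcal G$. The indicator of a cylinder of length $k$ is a combination of them with coefficients $O(k^2)$.*
3. *Suppose $X$ is infinite and minimal. For each $k$, there is a set of at most $3m(m+2)$ positive integers such that every $\omega\in X$ satisfies $\omega_1\cdots\omega_k=\omega_{j+1}\cdots\omega_{j+k}$ for some $j$ in the set.*

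**Proof** A *$k$-cell* is a nonempty set $I_{i_0}\cap S^{-1}I_{i_1}\cap\cdots\cap S^{1-k}I_{i_{k-1}}$. By induction, each cell is an interval. The images of the $(k+1)$-cells form the common refinement of the $k$-cells and the intervals $SI_i$. So the number of cells grows by at most $m-1$ at each step. This proves part 1.

For part 2, call a union of the first several $k$-cells a *$k$-segment*. A $(k+1)$-segment consists of some of the $I_i$ and an initial part $E$ of one more. Up to sign, the indicator of $SE$ is the indicator of a $k$-segment minus that of a union of intervals $SI_i$. A clopen set and its shift have the same class in $\mathcal G$. By induction, every $k$-segment has coefficients of magnitude at most $2k$. Each cell is a difference of two segments, and each cylinder of length $k$ is a union of at most $mk$ cells.

For part 3, we bound the number of first-return times of points to their own $k$-cells. By minimality, these times are finite and locally constant.

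At most $m-1$ of the $k$-cells fail to be $(k+1)$-cells, and at most $2(m-1)$ images of $(k+1)$-cells fail to be $k$-cells. So, with at most $3m$ exceptions, the image $SJ$ of a $k$-cell $J$ is a $k$-cell, and it has the same return times. Iterating $S$ from any cell leads to an exception, since otherwise $X$ would contain a periodic sequence. It therefore suffices to show that one cell $J$ has at most $m+2$ return times.

A *gap* is a pair of adjacent points. Mark the $m-1$ gaps between the $I_i$ and the at most two gaps at the ends of $J$. Call a gap inside $J$ *critical* if its points have different return times, and let $j$ be the smaller time.

The points of a critical gap remain adjacent under $S$ until they lie in different $I_i$. At time $j$, exactly one of them lies in $J$. So some $S^i$ with $0\le i\le j$ maps the critical gap to a marked gap. Two critical gaps cannot reach the same marked gap in this way. If they did, one would be mapped onto the other at a positive time no greater than its own $j$, and both its points would have return time $j$. Hence there are at most $m+1$ critical gaps, and at most $m+2$ return times. ∎

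### 4.2 PERSISTENT TIES

Call a locally constant function $\varphi:X\to\mathbb Z$ *flat* if
$$\varphi=\nu+\psi\circ S-\psi$$
for a rational constant $\nu$ and a locally constant rational-valued $\psi$. The constant $\nu$ is the mean of $\varphi$ under every invariant probability measure.

A *pattern* is the indicator that $\omega_{i_1}=a_1,\dots,\omega_{i_4}=a_4$, for some positions $i_1<\cdots<i_4$. The positions may be arbitrarily far apart. Every integer-valued function of at most four coordinates is an integer combination of patterns.

The next proof pairs the reward with an invariant, finitely additive set function, much as Bonahon (1997) does for laminations.

**Lemma 4.2** *Almost surely, if $X$ is an exchange, then every pattern is flat on $X$.*

**Proof** Suppose a pattern $\varphi$ is not flat. Since $\mathcal G$ is finitely generated, there is a homomorphism $z:\mathcal G\to\mathbb Z$ with $z(1)=0$ and $z(\varphi)\ne0$. Write $z(w)$ for its value on the cylinder of $w$. Then $z(v)=\sum_az(av)=\sum_az(va)$, and Lemma 4.1 gives
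$$\sum_{|w|=j}|z(w)|\le Bj^3\qquad(j\ge1)\tag{8}$$
for some integer $B$. We show that $z$ imposes an unlikely condition on $\theta$, and that there are few such conditions.

*The condition.* For a word $w=pb$ ending in the action $b$, let $R(w)=\bar\rho_b+\bar x(p)\bar\xi_b$. Put
$$F_k(\theta)=\sum_{|w|=k}z(w)R(w).$$
If $w$ occurs in $X$, then zero loss gives
$$R(w)=G+H(\bar x(w_1\cdots w_{k-1}))-H(\bar x(w_2\cdots w_k))+O(\lambda^k).$$
When we sum against $z$, the term $G$ vanishes because $z(1)=0$, and the two $H$ terms cancel. Hence, for large $k$,
$$|F_k(\theta)|\le Ck^3\lambda^k\le\lambda^{k/2}.\tag{9}$$

*The condition is unlikely.* Hold $z$ fixed and regard $F_k$ as a polynomial in $\theta$. The coefficient matrix of $(t_a,\xi_b)$ is
$$\sum_{j=0}^{k-2}\gamma^jQ_{a,b,j},\qquad\text{where}\quad Q_{a,b,j}=\sum_{|v|=j}z(avb)\Lambda_v.$$

Take $a=a_1$, $b=a_4$, and $j=i_4-i_1-1$. We claim that $Q_{a,b,j}\ne0$. Its entries are integer polynomials in the algebraically independent entries of $\Lambda$, so it suffices to find one substitution that makes it nonzero. For each action $a'$, substitute
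$$\Lambda_{a'}\mapsto\begin{pmatrix}y_1&\mathbf 1[a'=a_2]&0\\0&y_2&\mathbf 1[a'=a_3]\\0&0&y_3\end{pmatrix},$$
padded with zeros if $d>3$. In entry $(1,3)$ of the result, the coefficient of $y_1^{i_2-i_1-1}y_2^{i_3-i_2-1}y_3^{i_4-i_3-1}$ is $z(\varphi)\ne0$. This is the only place where we need four states.

Enlarge $B$ so that $j\le B$ and some entry of $Q_{a,b,j}$ has magnitude at least $1/B$.

Now let $k\ge B+2$, and consider any array $z:\mathcal A^k\to\mathbb Z$, extended to shorter words by $z(v)=\sum_az(av)$. Call it *$B$-admissible* if it satisfies (8) for $j\le k$ and some $Q_{a,b,j}$ with $j\le B$ has an entry of magnitude at least $1/B$. By (1) and (8), the corresponding entry of the coefficient matrix is $B'$-regular, with $B'$ depending only on $B$ and the fixed data. So, for each admissible array, Lemma 3.1 gives
$$\Pr(|F_k|\le\lambda^{k/2})\le C_B2^{-\kappa_Bk}.\tag{10}$$

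*There are few conditions.* Since $N_k\le mk$, infinitely many $k$ have $N_k-N_{k-1}\le m$. For such a $k$, form the directed graph whose vertices are the words of length $k-1$ in $X$. Each word of length $k$ in $X$ is an edge from its prefix to its suffix. The function $z$ is a circulation on this graph.

Every in-degree and out-degree is positive. The vertices with in-degree or out-degree above one thus have at most $3m$ outgoing edges in total. So the edges split into at most $3m$ nonbranching paths and some isolated cycles, and $z$ is constant on each of these pieces.

A path with $i$ edges is specified by a word of length $i+k-1$. A cycle with $i$ edges is specified by a word of length $i$. By Lemma 4.1, at most $mk^{2/3}$ cycles have length at most $k^{1/3}$. At most $mk^{2/3}$ are longer, since the graph has at most $mk$ edges.

After enlarging $B$ again, the array is therefore specified by at most $Bk^{2/3}$ words of total length at most $Bk$. Each word is labeled as a path or a cycle and carries an integer of magnitude at most $Bk^3$. If $W$ is the set of words of some fixed length in $X$, these are all $W$-words once $k$ is large. The number of such descriptions is at most $2^{(Bh_W+o(1))k}$.

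Apply (10) and the Borel–Cantelli lemma to each of the countably many pairs $(B,W)$ with $Bh_W<\kappa_B$. Almost surely, for each pair, only finitely many $k$ have an admissible array with such a description and $|F_k|\le\lambda^{k/2}$. By Lemma 3.2, whatever $B$ is, we can choose $W$ from $X$ with $Bh_W<\kappa_B$. This contradicts (9). ∎

### 4.3 FINDING THE LOOP

**Lemma 4.3** *An exchange on which every pattern is flat contains a periodic sequence.*

**Proof** The classes of flat functions form a subgroup of $\mathcal G$, which is therefore finitely generated. So there is an integer $q\ge1$ such that every flat function has its mean in $\frac1q\mathbb Z$.

Suppose there is no periodic sequence. Take a minimal subshift $K\subseteq X$ and an ergodic probability measure $\mu$ on $K$. Then $K$ is an infinite exchange of at most $m$ intervals. For $j\ge1$ and $i\in\mathbb Z$, put
$$\varphi_j(\omega)=\mathbf 1[\omega_0\ne\omega_j],\qquad c_j(i)=\int\varphi_j\cdot(\varphi_j\circ S^i)\,d\mu.$$
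The mean of $\varphi_j$ is nonzero, since otherwise $\mu$-almost every sequence would have period $j$. Hence it is at least $1/q$.

The integrand in $c_j(i)$ depends on at most four coordinates, so $c_j$ takes values in $\{0,1/q,\dots,1\}$. By Herglotz's theorem, $c_j$ is the Fourier transform of a positive measure on the circle with mass at most $1$.

By Lagrange interpolation, the indicator of each level set of $c_j$ is a polynomial in $c_j$, with degree and coefficients bounded in terms of $q$. Products of transforms correspond to convolutions of measures. So each such indicator is the transform of a measure whose total variation is bounded in terms of $q$.

Theorem 1.1 now writes $c_j$ as a combination of at most $C$ indicators of cosets, with coefficients of magnitude at most $1$. The constant $C$ does not depend on $j$.

A coset $E$ is a single integer or a two-sided arithmetic progression. In either case, $k^{-2}\sum_{i,i'=1}^k\mathbf 1_E(i-i')$ is within $1/k$ of the density of $E$. Consequently,
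$$\int\Big(\frac1k\sum_{i=1}^k\varphi_j\circ S^i\Big)^2d\mu=\frac1{k^2}\sum_{i,i'=1}^kc_j(i-i')$$
is within $C/k$ of its limit as $k\to\infty$. By the mean ergodic theorem, that limit is $(\int\varphi_j\,d\mu)^2$. So the average of the $k$ shifts of $\varphi_j$ has mean at least $1/q$ and variance at most $C/k$. Chebyshev's inequality gives, for all $j$ and $k$,
$$\mu\{\omega:\omega_1\cdots\omega_k=\omega_{j+1}\cdots\omega_{j+k}\}\le Cq^2/k.$$
By part 3 of Lemma 4.1, at most $3m(m+2)$ of these events cover $K$. This is impossible for large $k$. ∎

**Proof of Proposition 2.1** Take $\theta$ outside the null sets above, and suppose the system is slower than $D_0$. By Lemmas 3.4 and 4.2, $X$ is an exchange on which every pattern is flat. By Lemma 4.3, it contains a sequence $\omega$ with some period $\ell$.

The future of $\omega$ has zero loss from $\bar x(\omega)$. By (1), changing the initial state changes the value of any plan by a bounded amount. By (4), this loop is within a constant of optimal at every horizon and from every initial state.

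The function $\varphi_\ell$ is flat and vanishes on the orbit of $\omega$, so its mean is zero. Thus
$$\mathbf 1[\omega'_0\ne\omega'_\ell]=\psi(S\omega')-\psi(\omega')\qquad\text{for all }\omega'\in X,$$
where $\psi$ depends on a finite window. Extend $\psi$ by zero to windows that do not occur in $X$.

This identity involves a fixed number of consecutive actions. By Lemma 2.1, it holds at all but a bounded number of positions of any optimal plan, and both sides are bounded at the other positions. When we sum along the plan, the right side telescopes. The number of indices with $w_i\ne w_{i+\ell}$ is therefore bounded, independently of the plan and its length. ∎

## 5 CONCLUSIONS

In almost every dominated domain with at least four states, the restriction to small plans loses nothing. Every optimal totally ordered plan consists of a bounded number of loops with repetition counts, and a single loop attains the best long-run average. Any mixing domain acquires the same property almost surely when it is combined with a random, slower, dominated four-state component.

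These results do not conflict with worst-case undecidability, since the domains with rational entries form a null set. They also fall short of a smoothed polynomial-time algorithm, which would require bounds on the distribution of $\ell$ and $C$.

We leave open whether Theorem 2.1 holds for two or three states, and whether it holds without domination. Four states were needed to make the reward sensitive to four separated actions. Domination was needed to put the optimal sequences in a linear order, and a domain whose slowest mode rotates would require a different argument.
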